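\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\expn}{\operatorname{e}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\nL}[1]{\left\|#1\right\|_{L^2_T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{kor}[thm]{Corollary}
\newtheorem*{remark}{Remark}

\title{A sharp incremental error bound for type II balanced truncation of bilinear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discretised control problems often lead to large bilinear systems, and balanced truncation (BT) is a standard way of reducing their order. For BT based on type II Gramians with parameter $k>0$, Redmann proved that the $L^2$ output error is at most $2\tau\|u\|_{L^2}$ if the initial states vanish and the control $u$ is bounded by $k$. Here, $\tau$ is the sum of the distinct truncated Hankel singular values. Since the systems are nonlinear, this does not show that the reduced model responds correctly to a change of the control. We prove that it does, with the same Gramians, the same reduced model and zero initial states. If $u$ is bounded by $k$ and a second control $v$ is bounded by $K<k$, then the errors caused by $u$ and $v$ differ in $L^2$ by at most
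\[
2\tau\,\frac{k+K}{k-K}\,\|u-v\|_{L^2}
\]
on every time interval $[0,T]$. The known theorem is the case $K=0$. The constant is optimal for every $K$ and every list of distinct truncated values. The estimate extends to all pairs of square integrable controls, with an additional exponential factor that involves only their energy above the levels $k$ and $K$.
\end{abstract}

\noindent\textbf{Keywords:} Model order reduction, balanced truncation, bilinear systems, type II Gramians, incremental gain, error bound.

\noindent\textbf{MSC classification:} 93A15, 93B11, 93B36, 93C10, 93D25.

\section{Introduction}

A spatially discretised control system is often too large to be simulated as many times as optimisation or controller design requires. Model order reduction replaces it by a reduced order model (ROM) with few states. For linear systems, balanced truncation (BT) \cite{moore} comes with an a priori guarantee: the $\mathcal H_\infty$-error is at most $2\tau$, where $\tau$ is the sum of the distinct truncated Hankel singular values (HSVs) \cite{enns,glover}. We study the corresponding question for bilinear systems, in which the control also multiplies the state.
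\medskip

Balancing of bilinear systems with the standard (type I) Gramians is discussed in \cite{bennerdamm}. Type II Gramians were introduced for stochastic systems in \cite{dammbenner,bennerdammcruz}. Redmann \cite{red18} adapted them to bilinear systems by including a parameter $k>0$. Let $\cE(u)$ be the difference between the full and the reduced output for the control $u$ and zero initial states. The main theorem of \cite{red18} states that
\begin{equation}\label{old}
\nL{\cE(u)}\le 2\tau\nL{u}\qquad\text{if }\|u(t)\|_2\le k\text{ on }[0,T].
\end{equation}
In \cite{red20}, the restriction on $u$ was traded for the factor $\exp(\frac12\nL{u}^2)$, using the Gramians with $k=0$. An analogous result holds for singular perturbation approximation \cite{redspa}. Later work provides pointwise error bounds for type I Gramians \cite{beckerhartmann,red21}, treats non-zero initial states \cite{redduff} and covers quadratic bilinear systems \cite{red26}.
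\medskip

These results estimate the error for one control at a time. In the linear case nothing is lost in this way, because $\cE(u)-\cE(v)=\cE(u-v)$. In the bilinear case, \eqref{old} and the triangle inequality only give
\[
\nL{\cE(u)-\cE(v)}\le 2\tau\big(\nL{u}+\nL{v}\big).
\]
The right side does not tend to zero as $u\to v$, and it grows like $\sqrt T$ if $v$ is a non-zero operating point or a periodic signal. For sensitivities, and for the robustness of feedback loops along such signals, one needs the Lipschitz constant of $\cE$. This quantity is called the incremental gain and is a standard nonlinear counterpart of the $\mathcal H_\infty$-norm \cite{zames,fromion}. Incremental BT \cite{besselink} preserves incremental stability of nonlinear systems, but its error bound again compares two models under a single input. We are not aware of an earlier bound for the incremental gain of the bilinear BT error in terms of the truncated HSVs.
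\medskip

In this paper, we show under the hypotheses of \eqref{old} that
\begin{equation}\label{new}
\nL{\cE(u)-\cE(v)}\le 2\tau\,\frac{k+K}{k-K}\,\nL{u-v}
\end{equation}
for every control $v$ with $\|v(t)\|_2\le K<k$. Setting $K=0$ gives back \eqref{old}. Section~\ref{sec:setting} contains the new ingredient, an energy estimate for two trajectories of a dissipative bilinear system. Section~\ref{sec:bt} recalls type II BT and verifies the required dissipativity by the computation of \cite{dammbenner,bennerdammcruz,red18}. In Section~\ref{sec:bound}, we prove the main theorem, which extends \eqref{new} to arbitrary square integrable controls at the cost of an exponential factor. There, we also derive consequences for derivatives of the error and for feedback loops. Section~\ref{sec:sharp} shows that the constant in \eqref{new} is optimal.

\section{Setting and incremental energy estimates}\label{sec:setting}

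We study the system
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+Bu(t)+\sum_{i=1}^m N_ix(t)u_i(t),\qquad x(0)=0,\qquad y(t)=Cx(t),
\end{equation}
with $A,N_i\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$, on an interval $[0,T]$. Controls belong to the space $L^2_T$ with norm $\nL{u}^2=\int_0^T\|u(t)\|_2^2\,dt$. The output for the control $u$ is denoted by $y(u)$. Pointwise bounds on controls are meant almost everywhere, and $s_+=\max\{s,0\}$.

\paragraph{Type II Gramians}
Fix $k>0$. As in \cite{red18}, type II Gramians are positive definite matrices $P$ and $Q$ satisfying
\begin{align}
A^TP^{-1}+P^{-1}A+\sum_{i=1}^mN_i^TP^{-1}N_i+k^2P^{-1}&\le -P^{-1}BB^TP^{-1},\label{gramP}\\
A^TQ+QA+\sum_{i=1}^mN_i^TQN_i+k^2Q&\le -C^TC.\label{gramQ}
\end{align}
Their existence is our only assumption on \eqref{sys}. It is guaranteed if the matrix $I\otimes A+A\otimes I+\sum_iN_i\otimes N_i+k^2I$ is Hurwitz, see \cite{dammbenner,red18}.

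\paragraph{A dissipation inequality}
The estimates of this section will be applied to an error system. We therefore formulate them for a general bilinear system with real coefficients,
\begin{equation}\label{abs}
\dot\xi=\cA\xi+\cB u+\sum_{i=1}^m\cN_i\xi u_i,\qquad \xi(0)=0,\qquad Y(u)=\cC\xi .
\end{equation}
Its state space is finite dimensional and carries an inner product $\langle\cdot,\cdot\rangle$ with norm $|\cdot|$. We write $|\cN\xi|^2=\sum_i|\cN_i\xi|^2$ and call \eqref{abs} \emph{$k$-dissipative} if
\begin{equation}\label{diss}
2\re\langle\xi,\cA\xi+\cB w\rangle+|\cN\xi|^2+k^2|\xi|^2+\|\cC\xi\|_2^2\le\|w\|_2^2
\end{equation}
for all states $\xi$ and all vectors $w$. This is the stochastic bounded real inequality used in \cite{dammbenner,bennerdammcruz}, with the additional term $k^2|\xi|^2$. If it holds for real $\xi$ and $w$, then it holds for complex ones, by adding the inequalities for the real and imaginary parts. Hence, we may admit complex controls.

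\paragraph{Comparison of two trajectories}
Let $Z$ and $W$ be the energies of the difference and the sum of two trajectories. We will find a differential inequality for $Z+\lambda W$ for every $\lambda\in(0,1]$. Small values of $\lambda$ are useful when the trajectories are close, whereas $\lambda=1$ is needed when they are far apart. The following lemma combines these inequalities by adapting $\lambda$ in time.

\begin{lem}\label{lem:scalar}
Let $\delta,c>0$, and let $Z,W\colon[0,T]\to[0,\infty)$ be absolutely continuous with $Z(0)=W(0)=0$. Let $a,b,f\ge0$ be integrable functions with $f\le cZ$, and put $L_\lambda=Z+\lambda W$. Suppose that, at almost every time,
\begin{equation}\label{family}
\frac1\delta\big(\dot Z+\lambda\dot W\big)+f\le a\,(4\lambda-L_\lambda)+b\Big(4\lambda+\frac{(1-\lambda)^2}{4\lambda}L_\lambda\Big)
\end{equation}
holds for all $\lambda\in(0,1]$. Then $\int_0^Tf\,dt\le4\int_0^Tb\,dt$.
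\end{lem}

\begin{proof}
Rescaling time multiplies both integrals by the same factor, so we can assume $\delta=1$. Fix $\varepsilon>0$ and define
\[
S(t)=\varepsilon+\int_0^t(4b-f)\,ds .
\]
Let $T_*$ be the first zero of $S$, or $T_*=T$ if there is none. We work on $[0,T_*)$, where $S>0$.

For $\lambda=1$, inequality \eqref{family} gives $\frac{d}{dt}(Z+W-S)\le a(4-Z-W)$. The right side is nonpositive wherever $Z+W-S>4$. Since $Z+W-S$ starts at $-\varepsilon$, it follows that
\begin{equation}\label{barrier}
Z+W\le S+4 .
\end{equation}

Next, we introduce the time-dependent quantities
\[
\lambda=\frac{S}{S+8}\in(0,1),\qquad \Psi=Z+\lambda W-S,\qquad \mu=\frac{(1-\lambda)^2}{8}\,W\ge0 .
\]
Then $S=8\lambda/(1-\lambda)$ and $W\dot\lambda=\mu\dot S$, so that
\[
\dot\Psi=\dot Z+\lambda\dot W-(1-\mu)(4b-f).
\]
We insert \eqref{family} with the current value of $\lambda$. Using $L_\lambda=S+\Psi$ and $\frac{(1-\lambda)^2}{4\lambda}S=2(1-\lambda)$, we obtain
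\[
\dot\Psi\le-\mu f+a(4\lambda-S-\Psi)+b\Big(4\mu-2(1-\lambda)+\frac{(1-\lambda)^2}{4\lambda}\Psi\Big).
\]
Consider a time at which $\Psi\ge0$. The first two terms are nonpositive, because $S\ge8\lambda$. Moreover, \eqref{barrier} yields
\[
(1-\lambda)W=Z+W-S-\Psi\le4,
\]
and therefore $4\mu\le2(1-\lambda)$. Thus, $\dot\Psi\le\frac{b}{4\lambda}\Psi$ almost everywhere on the set $\{\Psi\ge0\}$. The function $b/\lambda$ is integrable on compact subintervals of $[0,T_*)$, and $\Psi(0)<0$. Gronwall's inequality, applied to $\Psi_+$, shows that $\Psi\le0$. In particular, $Z\le S$.

Consequently, $\dot S\ge-f\ge-cS$ on $[0,T_*)$, which gives $S(T_*)\ge\varepsilon\expn^{-cT_*}>0$. So $S$ has no zero and $S(T)>0$. The claim follows as $\varepsilon\to0$.
\end{proof}

For $0<K<k$, we measure the energy of two controls above the levels $k$ and $K$ by
\begin{equation}\label{excess}
\Lambda_K(u,v)=\frac12\int_0^T\Big[\big(\|u(t)\|_2^2-k^2\big)_++\frac{k^2}{K^2}\big(\|v(t)\|_2^2-K^2\big)_+\Big]dt .
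\end{equation}

\begin{prop}\label{prop:incr}
Let \eqref{abs} be $k$-dissipative and $0<K<k$. Then all real or complex controls $u,v\in L^2_T$ satisfy
\[
\nL{Y(u)-Y(v)}\le\frac{k+K}{k-K}\,\expn^{\Lambda_K(u,v)}\nL{u-v}.
\]
\end{prop}

\begin{proof}
We set $h=u-v$ and $\delta=k(k-K)$, and we define the nonnegative integrable functions
\begin{align*}
g&=\Big(\frac{\|v\|_2^2}{K^2}-1\Big)_+, & b&=\frac{\|h\|_2^2}{(k-K)^2},\\
a&=g+(1-b)_+, & d&=\frac12\big(\|u\|_2^2-k^2\big)_++\frac{k^2}{2}\,g .
\end{align*}
They satisfy $a\le1+g\le a+b$ and $\int_0^Td\,dt=\Lambda_K(u,v)$. Furthermore, let
\[
\cA_u=\cA-dI+\sum_{i=1}^mu_i\cN_i,\qquad \cA_v=\cA-dI+\sum_{i=1}^mv_i\cN_i .
\]

\emph{Step 1: pointwise inequalities.} We claim that, for all $\xi$ and $w$,
\begin{align}
2\re\langle\xi,\cA_u\xi+\cB w\rangle+\|\cC\xi\|_2^2&\le\|w\|_2^2-\delta a|\xi|^2,\label{ineqU}\\
2\re\langle\xi,\cA_v\xi+\cB w\rangle+\|\cC\xi\|_2^2&\le\|w\|_2^2-\delta a|\xi|^2-\frac{\delta}{k^2}|\cN\xi|^2.\label{ineqV}
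\end{align}
We have
\[
2\re\Big\langle\xi,\sum_iu_i\cN_i\xi\Big\rangle\le2\|u\|_2|\xi||\cN\xi|\le\|u\|_2^2|\xi|^2+|\cN\xi|^2 .
\]
By \eqref{diss}, the left side of \eqref{ineqU} is thus at most $\|w\|_2^2-(k^2+2d-\|u\|_2^2)|\xi|^2$. The definition of $d$ gives $k^2+2d-\|u\|_2^2\ge k^2g\ge\delta g$. By convexity,
\[
\|u\|_2^2\le\frac kK\|v\|_2^2+\frac{k}{k-K}\|h\|_2^2\le kK(1+g)+\delta b .
\]
Together with $2d\ge k^2g$, this gives $k^2+2d-\|u\|_2^2\ge\delta(1+g-b)$. The larger of the two lower bounds is $\delta a$, which proves \eqref{ineqU}. For \eqref{ineqV}, we use instead that
\[
2\|v\|_2|\xi||\cN\xi|\le kK(1+g)|\xi|^2+\frac Kk|\cN\xi|^2 .
\]
The claim follows from \eqref{diss}, since $k^2+2d-kK(1+g)\ge\delta(1+g)\ge\delta a$ and $1-K/k=\delta/k^2$.

\emph{Step 2: splitting of the output.} Let $\rho(t)=\exp(-\int_0^td\,ds)$. An exponential weight of this kind also underlies the estimates in \cite{red20}. From now on, $w=\rho v/K$, so that $\|w\|_2^2\le1+g\le a+b$. Let $\xi_0$, $\xi_u$ and $\xi_v$ start at zero and solve
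\[
\dot\xi_0=\cA_u\xi_0+\rho\,\cB h,\qquad \dot\xi_u=\cA_u\xi_u+\cB w,\qquad \dot\xi_v=\cA_v\xi_v+\cB w .
\]
After multiplication by $\rho$, the states of \eqref{abs} for the controls $u$ and $v$ are $\xi_0+K\xi_u$ and $K\xi_v$, respectively. Hence,
\begin{equation}\label{split}
\rho\,\big(Y(u)-Y(v)\big)=\cC\xi_0+K\cC(\xi_u-\xi_v).
\end{equation}
Integrating \eqref{ineqU} along $\xi_0$ gives
\begin{equation}\label{first}
\nL{\cC\xi_0}\le\nL{\rho h}\le\nL{h}.
\end{equation}

\emph{Step 3: the second term of \eqref{split}.} We verify the assumptions of Lemma~\ref{lem:scalar} for
\[
Z=\delta|\xi_u-\xi_v|^2,\qquad W=\delta|\xi_u+\xi_v|^2,\qquad f=\|\cC(\xi_u-\xi_v)\|_2^2 .
\]
The bound $f\le cZ$ holds for some $c$ because $\cC$ is a bounded operator. Fix a time at which the state equations hold, and let $\lambda\in(0,1]$. Put $\kappa=\frac{1-\lambda}{1+\lambda}$ and $\omega=\frac{4\lambda}{1+\lambda}$. In every inner product space,
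\begin{equation}\label{identity}
|z_1-z_2|^2+\lambda|z_1+z_2|^2=(1+\lambda)|z_1-\kappa z_2|^2+\omega|z_2|^2 .
\end{equation}
With $\zeta=\xi_u-\kappa\xi_v$, we thus have $L_\lambda=\delta\big((1+\lambda)|\zeta|^2+\omega|\xi_v|^2\big)$ and
\[
\dot\zeta=\cA_u\zeta+(1-\kappa)\cB w+\kappa\sum_{i=1}^mh_i\cN_i\xi_v .
\]
We apply \eqref{ineqU} to the pair $(\zeta,(1-\kappa)w)$ and \eqref{ineqV} to the pair $(\xi_v,w)$, and we add the results with the weights $1+\lambda$ and $\omega$. By \eqref{identity}, the output terms add up to at least $f$, and the input terms add up to $4\lambda\|w\|_2^2$. Since $(1+\lambda)\kappa=1-\lambda$, we arrive at
\[
\frac1\delta\big(\dot Z+\lambda\dot W\big)+f\le4\lambda\|w\|_2^2-aL_\lambda+2(1-\lambda)\|h\|_2|\zeta||\cN\xi_v|-\frac{\omega\delta}{k^2}|\cN\xi_v|^2 .
\]
Completing the square and using $k^2\|h\|_2^2=\delta^2b$, the sum of the last two terms is at most
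\[
\frac{(1-\lambda)^2k^2}{\omega\delta}\|h\|_2^2|\zeta|^2=\frac{(1-\lambda)^2}{4\lambda}\,b\,\delta(1+\lambda)|\zeta|^2\le\frac{(1-\lambda)^2}{4\lambda}\,b\,L_\lambda .
\]
As $\|w\|_2^2\le a+b$, this proves \eqref{family}. Lemma~\ref{lem:scalar} now yields
\begin{equation}\label{second}
\nL{\cC(\xi_u-\xi_v)}\le\frac{2}{k-K}\nL{h}.
\end{equation}
We insert \eqref{first} and \eqref{second} into \eqref{split}. The result follows from $\rho\ge\expn^{-\Lambda_K(u,v)}$ and $1+\frac{2K}{k-K}=\frac{k+K}{k-K}$.
\end{proof}

\section{Type II balanced truncation and its error system}\label{sec:bt}

Take factorisations $P=L_PL_P^T$ and $Q=L_QL_Q^T$ and a singular value decomposition $L_Q^TL_P=U\Sigma V^T$. The change of coordinates $x\mapsto\Sigma^{-1/2}U^TL_Q^Tx$ preserves the output and the form of \eqref{gramP} and \eqref{gramQ}. It turns both Gramians into $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$, where $\sigma_1\ge\dots\ge\sigma_n>0$ are the HSVs. From now on, \eqref{sys} is given in these balanced coordinates.

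For $1\le r<n$, we partition $x=\left[\begin{smallmatrix}x_1\\x_2\end{smallmatrix}\right]$ with $x_1\in\R^r$, and accordingly $\Sigma=\diag(\Sigma_1,\Sigma_2)$,
\[
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\quad
N_i=\begin{bmatrix}N_{i,11}&N_{i,12}\\N_{i,21}&N_{i,22}\end{bmatrix},\quad
B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\quad
C=\begin{bmatrix}C_1&C_2\end{bmatrix}.
\]
The ROM of type II BT is
\begin{equation}\label{rom}
\dot x_r=A_{11}x_r+B_1u+\sum_{i=1}^mN_{i,11}x_ru_i,\qquad x_r(0)=0,\qquad y_r=C_1x_r .
\end{equation}
The upper left block of $N_i^T\Sigma^{\pm1}N_i$ dominates $N_{i,11}^T\Sigma_1^{\pm1}N_{i,11}$. Therefore, the upper left blocks of \eqref{gramP} and \eqref{gramQ} show that \eqref{rom} is again balanced, with type II Gramians $\Sigma_1$ and the same $k$.

Let $\tilde\sigma_1>\dots>\tilde\sigma_\nu$ be the distinct diagonal entries of $\Sigma_2$. We write
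\[
\tau=\tilde\sigma_1+\dots+\tilde\sigma_\nu,\qquad \cE(u)=y(u)-y_r(u).
\]
The next lemma is an algebraic form of the argument in \cite{dammbenner,bennerdammcruz,red18}. We include its proof because we need the inequality \eqref{diss} itself, and not only the resulting gain bound.

\begin{lem}\label{lem:error}
Let $\Sigma_2=\sigma I$. Then the bilinear system with state $\xi=(x,x_r)$ and output $(y-y_r)/(2\sigma)$ is $k$-dissipative with respect to the norm given by
\[
|\xi|^2=\frac{1}{4\sigma^2}\,x_-^T\Sigma x_-+\frac14\,x_+^T\Sigma^{-1}x_+,\qquad x_\mp=\begin{bmatrix}x_1\mp x_r\\x_2\end{bmatrix}.
\]
\end{lem}

\begin{proof}
The quadratic form is positive definite, since $x_-=x_+=0$ implies $\xi=0$. Let $\cA,\cB,\cC,\cN_i$ be the coefficients of the combined system, and define $J_\mp\xi=x_\mp$. With $c_0=A_{21}x_r+B_2w$ and $c_i=N_{i,21}x_r$, we have $\cC\xi=Cx_-/(2\sigma)$ and
\begin{gather*}
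J_-(\cA\xi+\cB w)=Ax_-+\begin{bmatrix}0\\c_0\end{bmatrix},\qquad
J_+(\cA\xi+\cB w)=Ax_++2Bw-\begin{bmatrix}0\\c_0\end{bmatrix},\\
J_\mp\cN_i\xi=N_ix_\mp\pm\begin{bmatrix}0\\c_i\end{bmatrix}.
\end{gather*}
The second blocks of $x_-$ and $x_+$ both equal $x_2$, and both carry the weight $1/(4\sigma)$ in $|\xi|^2$. Hence, the terms containing $c_0$ cancel in $\langle\xi,\cA\xi+\cB w\rangle$.

Let $q_i$ be the second block of $N_ix$. It is also the second block of $J_\mp\cN_i\xi$, whereas the second block of $N_ix_\mp$ is $q_i\mp c_i$. From $2\|q_i\|_2^2\le\|q_i-c_i\|_2^2+\|q_i+c_i\|_2^2$, we get
\[
|\cN_i\xi|^2\le\frac1{4\sigma^2}\,x_-^TN_i^T\Sigma N_ix_-+\frac14\,x_+^TN_i^T\Sigma^{-1}N_ix_+ .
\]
So the left side of \eqref{diss} is at most
\begin{align*}
&\frac1{4\sigma^2}\,x_-^T\Big(A^T\Sigma+\Sigma A+\sum_iN_i^T\Sigma N_i+k^2\Sigma+C^TC\Big)x_-\\
&+\frac14\,x_+^T\Big(A^T\Sigma^{-1}+\Sigma^{-1}A+\sum_iN_i^T\Sigma^{-1}N_i+k^2\Sigma^{-1}\Big)x_++x_+^T\Sigma^{-1}Bw .
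\end{align*}
The first line is nonpositive by \eqref{gramQ}. By \eqref{gramP}, the second line is at most
\[
-\tfrac14\|B^T\Sigma^{-1}x_+\|_2^2+x_+^T\Sigma^{-1}Bw\le\|w\|_2^2 .\qedhere
\]
\end{proof}

\section{Incremental $\mathcal H_\infty$-error bound for type II BT}\label{sec:bound}

We can now state the main result. For $0\le K<k$, we abbreviate
\[
\Gamma_K=2\,(\tilde\sigma_1+\dots+\tilde\sigma_\nu)\,\frac{k+K}{k-K}.
\]

\begin{thm}\label{thm:main}
Let \eqref{sys} have type II Gramians with parameter $k>0$, and let $\cE(u)=y(u)-y_r(u)$ be the error of the ROM \eqref{rom}, where both initial states are zero. Let $T>0$ and $u,v\in L^2_T$.
\begin{enumerate}
\item[(a)] If $\|u(t)\|_2\le k$ and $\|v(t)\|_2\le K$ on $[0,T]$ for some $0\le K<k$, then
\[
\nL{\cE(u)-\cE(v)}\le\Gamma_K\nL{u-v}.
\]
\item[(b)] Without any pointwise bound on the controls, which may also be complex, we have
\[
\nL{\cE(u)-\cE(v)}\le\Gamma_K\,\expn^{\Lambda_K(u,v)}\nL{u-v}
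\]
for every $0<K<k$, with $\Lambda_K$ as in \eqref{excess}.
\end{enumerate}
\end{thm}

\begin{proof}
As in the linear case \cite{enns}, we remove one distinct HSV at a time. Let $y^{(j)}$, $j=0,\dots,\nu$, be the output of the truncation that keeps $\Sigma_1$ and all entries of $\Sigma_2$ equal to $\tilde\sigma_1,\dots,\tilde\sigma_j$. Thus, $y^{(0)}=y_r$ and $y^{(\nu)}=y$. By Section~\ref{sec:bt}, each of these systems is balanced with parameter $k$, and $y^{(j-1)}$ arises from $y^{(j)}$ by truncating a block $\tilde\sigma_jI$. According to Lemma~\ref{lem:error}, the map
\[
Y_j=\frac{y^{(j)}-y^{(j-1)}}{2\tilde\sigma_j}
\]
is the output map of a $k$-dissipative system. Since $\cE=\sum_{j=1}^\nu2\tilde\sigma_jY_j$, Proposition~\ref{prop:incr} and the triangle inequality prove (b).

Under the assumptions of (a) with $K>0$, we have $\Lambda_K(u,v)=0$, so (a) follows from (b). The case $K=0$ is obtained by letting $K\downarrow0$.
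\end{proof}

\begin{remark}
Since $\cE(0)=0$, part (a) with $K=0$ is exactly \eqref{old}, which is \cite[Theorem 4.1]{red18}. Part (b) with $v=0$ and $K\downarrow0$ gives
\[
\nL{\cE(u)}\le2\tau\exp\Big(\frac12\int_0^T\big(\|u(t)\|_2^2-k^2\big)_+\,dt\Big)\nL{u}.
\]
For $k=0$, the right side is the bound of \cite[Theorem 3.1]{red20}. For $k>0$, only the energy above the level $k$ enters the exponential.
\end{remark}

If both controls may reach the level $k$, the Lipschitz constant grows at most linearly in the control energy.

\begin{kor}\label{cor:boundary}
In the setting of Theorem~\ref{thm:main}, let $\|u(t)\|_2\le k$ and $\|v(t)\|_2\le k$ on $[0,T]$. Then
\[
\nL{\cE(u)-\cE(v)}\le4\sqrt{\expn}\;\tau\,\big(1+2\nL{v}^2\big)\nL{u-v}.
\]
\end{kor}

\begin{proof}
By Theorem~\ref{thm:main}\,(a), we can assume $s=\nL{v}^2>0$. Choose $K$ such that $k^2/K^2=1+1/s$. Since $\|v\|_2\le k$, we have $(\|v\|_2^2-K^2)_+\le(1-K^2/k^2)\|v\|_2^2$, and hence $\Lambda_K(u,v)\le\frac12$. Moreover,
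\[
\frac{k+K}{k-K}=\big(\sqrt{s+1}+\sqrt s\big)^2\le4s+2 .
\]
It remains to apply Theorem~\ref{thm:main}\,(b).
\end{proof}

The following consequences concern sensitivities with respect to the control, smooth controls and feedback. None of the constants depends on $T$.

\begin{kor}\label{cor:cons}
In the setting of Theorem~\ref{thm:main}, let $0<K<k$ and let $\mathcal U_K$ be the set of real controls with $\|u(t)\|_2\le K$ on $[0,T]$.
\begin{enumerate}
\item[(i)] For $v\in\mathcal U_K$ and $h\in L^2_T$, write $\cE(v+zh)=\cE(v)+\sum_{j\ge1}z^j\cE_j$. Then $\nL{\cE_1}\le\Gamma_K\nL{h}$ and
\[
\nL{\cE_{j+1}}\le\Gamma_K\Big(\frac{\expn k^2}{j\,(k^2-K^2)}\Big)^{j/2}\nL{h}^{j+1},\qquad j\ge1 .
\]
In particular, the linearisations of \eqref{sys} and \eqref{rom} along $v$ differ by at most $\Gamma_K$ in the induced $L^2_T$-norm.
\item[(ii)] If $u\in\mathcal U_K$ is absolutely continuous with $u(0)=0$ and $\dot u\in L^2_T$, then
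\[
\nL{\dot y-\dot y_r}\le\Gamma_K\nL{\dot u},\qquad
\sup_{t\in[0,T]}\|y(t)-y_r(t)\|_2^2\le4\tau\Gamma_K\nL{u}\nL{\dot u}.
\]
\item[(iii)] Let $\Phi\colon L^2_T\to\mathcal U_K$ be a controller. Suppose that the reduced loop $u=\Phi(y_r(u)+\eta)$ has a unique solution $u=R(\eta)$ for every disturbance $\eta\in L^2_T$, and that $R$ has Lipschitz constant $\ell<1/\Gamma_K$. Then the full loop $u=\Phi(y(u)+\eta)$ has a unique solution, which depends on $\eta$ with Lipschitz constant at most $\ell/(1-\ell\Gamma_K)$.
\end{enumerate}
\end{kor}

\begin{proof}
(i) We can assume $h\neq0$. The coefficients of both linear differential equations for the states are affine in $z$, so $z\mapsto\cE(v+zh)$ is an entire function with values in $L^2_T$. Put $c=k^2/(k^2-K^2)$. The Cauchy--Schwarz inequality gives $(K+s)^2\le k^2+cs^2$ for $s\ge0$. Hence, $\Lambda_K(v+zh,v)\le\frac c2|z|^2\nL{h}^2$. Theorem~\ref{thm:main}\,(b) and Cauchy's estimate on the circle $|z|=\varrho$ yield
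\[
\nL{\cE_{j+1}}\le\Gamma_K\nL{h}\,\varrho^{-j}\exp\Big(\frac c2\varrho^2\nL{h}^2\Big),\qquad j\ge0 .
\]
For $j=0$, we let $\varrho\to0$. For $j\ge1$, we choose $\varrho^2=j/(c\nL{h}^2)$.

(ii) Extend $u$ and $\cE(u)$ by zero to negative times, and let $v=u(\cdot-s)$ for $s>0$. Time invariance gives $\cE(v)=\cE(u)(\cdot-s)$. Moreover, $\nL{u-v}\le s\nL{\dot u}$. The function $\cE(u)$ is continuously differentiable. Dividing the bound of Theorem~\ref{thm:main}\,(a) by $s$ and letting $s\to0$ therefore proves the first inequality. The second one follows from \eqref{old} and
\[
\|y(t)-y_r(t)\|_2^2\le2\nL{y-y_r}\nL{\dot y-\dot y_r}.
\]

(iii) This is the incremental small gain argument of \cite{zames}. The full loop is equivalent to $u=R(\eta+\cE(u))$. By Theorem~\ref{thm:main}\,(a), the right side is a contraction with constant $\ell\Gamma_K$ on the closed set $\mathcal U_K$, which gives existence and uniqueness. Two solutions satisfy
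\[
\nL{u-u'}\le\ell\nL{\eta-\eta'}+\ell\Gamma_K\nL{u-u'},
\]
and the claim follows.
\end{proof}

\section{Sharpness of the bound}\label{sec:sharp}

We show that both factors of $\Gamma_K$ are approached by the same system. The truncated part of our example is a state-space symmetric system, for which the linear BT bound is known to be attained, see \cite{reiter}. The retained state acts as a filter whose steady state gain changes sign between the levels $K$ and $k$.

\begin{thm}\label{thm:sharp}
Let $0\le K<k$, $\tilde\sigma_1>\dots>\tilde\sigma_\nu>0$ and $\Gamma<\Gamma_K$. There is a balanced system \eqref{sys} with $m=1$, $r=1$ and $\Sigma_2=\diag(\tilde\sigma_1,\dots,\tilde\sigma_\nu)$ such that the controls $u\equiv k$ and $v\equiv K$ satisfy
\[
\nL{\cE(u)-\cE(v)}>\Gamma\nL{u-v}
\]
for all sufficiently large $T$. The system can be chosen either with a single output or with equality in \eqref{gramQ}.
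\end{thm}

\begin{proof}
Let $\one\in\R^\nu$ be the vector of ones, and let $H$ be the matrix with entries
\[
H_{ij}=\frac{1}{\tilde\sigma_i+\tilde\sigma_j}=\int_0^\infty\expn^{-\tilde\sigma_it}\expn^{-\tilde\sigma_jt}dt .
\]
It is positive definite and satisfies $H\Sigma_2+\Sigma_2H=\one\one^T$. Multiplying this equation by $H^{-1}$ and taking the trace gives $\one^TH^{-1}\one=2\tau$. For $\beta,\gamma>0$, we choose $\sigma_1>\max\{\tilde\sigma_1,\sqrt{\gamma\tau}/k\}$ and set $\Sigma=\diag(\sigma_1,\Sigma_2)$,
\begin{gather*}
A=\begin{bmatrix}-k^2-\beta/2&0\\-\sqrt{\beta\gamma/\sigma_1}\,\one&-\gamma H-k^2I\end{bmatrix},\qquad
N_1=\begin{bmatrix}k&0\\0&0\end{bmatrix},\\
B=\begin{bmatrix}\sqrt{\beta\sigma_1}\\\sqrt\gamma\,\one\end{bmatrix},\qquad
C=\begin{bmatrix}0&\sqrt\gamma\,\one^T\end{bmatrix}.
\end{gather*}
A blockwise computation shows that
\begin{align*}
\Sigma A^T+A\Sigma+\Sigma N_1^T\Sigma^{-1}N_1\Sigma+k^2\Sigma+BB^T&=-\begin{bmatrix}0&0\\0&k^2\Sigma_2\end{bmatrix},\\
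A^T\Sigma+\Sigma A+N_1^T\Sigma N_1+k^2\Sigma+C^TC&=-\begin{bmatrix}\beta\sigma_1&\sqrt{\beta\gamma/\sigma_1}\,\one^T\Sigma_2\\\sqrt{\beta\gamma/\sigma_1}\,\Sigma_2\one&k^2\Sigma_2\end{bmatrix}=:-M .
\end{align*}
The first identity implies \eqref{gramP} with $P=\Sigma$. The Schur complement of $k^2\Sigma_2$ in $M$ is $\beta\sigma_1-\beta\gamma\tau/(k^2\sigma_1)>0$. Hence, $M>0$, and \eqref{gramQ} holds with $Q=\Sigma$.

Since $C_1=0$, we have $\cE=y$. For a constant control with value $s\in[0,k]$, the matrix $A+sN_1$ is Hurwitz. As $t\to\infty$, the first state converges to $2\sqrt{\beta\sigma_1}\,s/(2k(k-s)+\beta)$. Therefore, the error converges to
\[
\cE_\infty(s)=\one^T\Big(H+\frac{k^2}{\gamma}I\Big)^{-1}\one\cdot s\,\frac{2k(k-s)-\beta}{2k(k-s)+\beta}.
\]
It follows that
\[
\lim_{T\to\infty}\frac{\nL{\cE(u)-\cE(v)}}{\nL{u-v}}=\frac{|\cE_\infty(k)-\cE_\infty(K)|}{k-K}.
\]
As $\gamma\to\infty$ and $\beta\to0$, we have $\cE_\infty(k)\to-2\tau k$ and $\cE_\infty(K)\to2\tau K$. So the quotient tends to $\Gamma_K$, which proves the claim with a single output.

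To obtain equality in \eqref{gramQ}, we append the rows of $M^{1/2}$ to $C$. This only adds components to the error, so the lower bound remains valid.
\end{proof}

Since $\Gamma_K\to\infty$ as $K\uparrow k$, the error has no Lipschitz bound in terms of $k$ and $\tau$ alone on the set of all controls bounded by $k$. Some further dependence, such as the one in Corollary~\ref{cor:boundary}, is thus necessary there.

\begin{remark}
The terms $N_i^TP^{-1}N_i$ and $N_i^TQN_i$ in \eqref{gramP} and \eqref{gramQ} are essential for Theorem~\ref{thm:main}. A bound like \eqref{old} also holds for Gramians that merely satisfy the ordinary Lyapunov inequalities for each frozen value of the control, as in \cite{petreczky}. For such Gramians, the incremental bound is false. Indeed, let $K,\alpha>0$ and consider
\[
\dot x=\big(-I+\alpha(u-K)J\big)x+e_1u,\qquad y=x,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
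\]
The frozen inequalities hold with $P=Q=\frac12I$ for all real $u$ and all $\alpha$. The steady state for a constant control $s$ is $s(I-\alpha(s-K)J)^{-1}e_1$, and its derivative at $s=K$ is $e_1+\alpha KJe_1$. If this system is truncated as a decoupled block of a larger one, then $\tau=\frac12$, while the incremental gain of the error is unbounded as $\alpha\to\infty$.
\end{remark}

\section{Conclusions}

We have strengthened the $\mathcal H_\infty$-error bound for type II BT of bilinear systems to an incremental bound, without changing the Gramians or the ROM. For zero initial states, a control bounded by $k$ and a reference control bounded by $K<k$, the optimal constant is $2\tau(k+K)/(k-K)$, independently of the time horizon. For such reference controls, the truncated HSVs therefore also bound the error in the linearised dynamics and in all higher sensitivities. Arbitrary square integrable controls are covered with an additional exponential factor. We have not studied the optimality of that factor, nor the best constant when both controls are bounded by the same $K<k$, which may be smaller than $\Gamma_K$.

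\end{document}
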